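# Time-Delay Systems with Distributed Delays: When Are Discontinuous Initial Conditions Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-delay system whose solutions from continuous initial conditions never escape may still have unbounded reachability sets. The known examples involve discrete delays, and a known remedy is to require existence for discontinuous initial conditions too. This paper asks whether the remedy is needed for time-invariant, input-free systems in which the past enters only through linear distributed delays with a given integrable kernel. The answer depends on the kernel. Every kernel can be modified near zero delay, by an arbitrarily small amount in $L^1$, so that for every locally Lipschitz nonlinearity in every dimension, forward completeness for continuous initial conditions implies bounded reachability sets and global asymptotic stability is uniform. Both implications fail, for some smooth planar system, whenever the kernel is nonzero and is real analytic (possibly zero) on an interval $(0,\varepsilon)$. For scalar kernels whose singularities at positive delays are truncated powers accumulating at most at zero, the implications hold exactly when none of these singularities is the strongest. For arbitrary kernels, a necessary and sufficient condition is obtained when forward completeness is required to withstand a small error in the delay term.

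## I. Introduction

### A. Distributed Delays and Discontinuous Initial Conditions

For locally Lipschitz ordinary differential equations, forward completeness (FC) implies boundedness of the reachability sets (BRS) [2], and global asymptotic stability (GAS) is always uniform (UGAS). Both implications were conjectured for time-delay systems with continuous initial conditions [3]. They were disproved in [4] by a system with one discrete delay, and [5] showed that even uniform global attractivity may fail.

The positive results obtained so far change the state space or add a hypothesis on the system. In [6], both implications are proved in Hölder spaces, and UGAS is shown to be the conjunction of GAS and BRS. In [7], they are proved in $\mathbb R^n\times L^\infty$ for finitely many discrete delays. Lyapunov characterizations of BRS are studied in [8]. The closest work is that of Haimovich and Mancilla-Aguilar [1]. For a class that includes linear distributed delays, they prove that BRS for continuous initial conditions is equivalent to FC for initial conditions in $\mathbb R^n\times L^\infty$.

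That result raises a question. A discrete delay passes the discontinuities of the initial condition directly to the vector field, whereas a distributed delay smooths them. Suppose that a system sees its past only through

$$\mathcal L(x_t)=\int_0^\tau K(s)\,x(t-s)^T\,ds, \tag{1}$$

where $K$ is a vector of integrable kernels. *For which $K$ can the discontinuous initial conditions of [1] be dispensed with, whatever the nonlinearity?* Such a kernel will be called *conclusive*. To our knowledge, this question has not been considered, and no nontrivial delay was known to have this property.

Three contributions are made. First, nonzero conclusive kernels exist, and they are dense in $L^1$. Second, no nonzero kernel that is analytic on an interval $(0,\varepsilon)$ is conclusive, however smooth or rough it is elsewhere. This covers the uniform, triangular, beta and truncated gamma kernels, and every kernel with a dead time. Third, we give a uniform integrability condition on $K$ that is necessary and sufficient once FC is required to hold with a margin. For scalar kernels built from truncated powers, the characterization needs no margin. For example, the two kernels

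$$K^{\pm}(s)=\sum_{j\ge1}2^{-j}\,(1/j-s)_+^{\,3\pm1/j},\qquad s>0, \tag{2}$$

are nonnegative, nonincreasing, convex and continuously differentiable, yet $K^+$ is conclusive and $K^-$ is not.

Section II describes the systems and the conditions on the kernel. Section III identifies kernels that satisfy or violate these conditions and proves the main results. Section IV concludes, and the longer proofs are collected in the Appendix.

### B. Notation

The maximum norm of a vector or matrix is $|\cdot|$, and $s_+=\max\{s,0\}$. For a fixed $\tau>0$, $x_t(s)=x(t+s)$ for $s\in[-\tau,0]$, and $\|x_t\|$ is the supremum norm. A function is *regulated* if it is a uniform limit of step functions. Piecewise continuous functions with finite one-sided limits on a compact interval are regulated. Functions on intervals are extended by zero when convolved. For scalar functions,
$$\langle F,\psi\rangle=\int_{\mathbb R}F\psi,\qquad \|F\|_{(b)}=\int_b^\infty|F|.$$
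For two $\mathbb R^p$-valued functions, $K*\varphi$ is the scalar function $\sum_iK_i*\varphi_i$.

The space $\mathcal K_p$ consists of the functions in $L^1(\mathbb R,\mathbb R^p)$ that vanish outside $[0,\tau]$, and $\mathcal T_\delta$ of those that vanish outside $(0,\delta)$. The set of bounded measurable real functions with compact support in $(0,\infty)$ is $\mathcal B$.

A family of functions $F$ is *uniformly integrable* (UI) on $(a,\infty)$ if $\sup_F\int_E|F|\to0$ as the measure of $E\subset(a,\infty)$ tends to zero. Relatively compact subsets of $L^1$ are UI. By the Kolmogorov–Riesz theorem, convolution with an integrable function is a compact operator from $L^1$ of a bounded interval into $L^1(\mathbb R)$.

## II. System, Kernels and Histories

### A. Time-delay Systems

Consider
$$\dot x(t)=g\big(x(t),\mathcal L(x_t)\big),\qquad t\ge0, \tag{3}$$
with $\mathcal L$ as in (1), $K\in\mathcal K_p$, and $g:\mathbb R^n\times\mathbb R^{p\times n}\to\mathbb R^n$ locally Lipschitz. Initial conditions are continuous unless stated otherwise.

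**Definition II.1.** System (3) is FC if all its solutions exist for all $t\ge0$. It has BRS if, in addition, $\sup\{|x(t)|:t\in[0,T],\ \|x_0\|\le R\}<\infty$ for all $R,T>0$. When $g(0,0)=0$, it is GAS if the origin is Lyapunov stable and attracts all solutions, and UGAS if $\|x_t\|$ is bounded by a class-$\mathcal{KL}$ function of $(\|x_0\|,t)$.

Two known results will be used.

**Proposition II.2.**

a) System (3) has BRS if and only if its solutions from all initial conditions in $\mathbb R^n\times L^\infty$ exist for all $t\ge0$. A maximal solution with a finite existence time is unbounded [1, Propositions II.3 and III.8, Corollary III.14].

b) If $g(0,0)=0$, then (3) is UGAS if and only if it is GAS and has BRS [6, Theorem 1].

**Definition II.3.** A kernel $K\in\mathcal K_p$ is *conclusive* if, for every $n$ and every locally Lipschitz $g$, FC of (3) implies BRS.

By Proposition II.2b), GAS implies UGAS for every system with a conclusive kernel.

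### B. Forward Completeness with a Margin

**Definition II.4.** System (3) is *FC with a margin* if there is a continuous nonincreasing $\rho:[0,\infty)\to(0,\infty)$ with the following property. If $T<\infty$, and $x:[-\tau,T)\to\mathbb R^n$ is continuous and is a Carathéodory solution on $[0,T)$ of
$$\dot x(t)=g\big(x(t),\mathcal L(x_t)+d(t)\big),\qquad |d(t)|\le\rho(\|x_t\|), \tag{4}$$
for some measurable $d$, then $x$ is bounded.

The function $\rho$ may decay arbitrarily fast. This property implies FC, and the next lemma places it between FC and BRS.

**Lemma II.5.** BRS implies FC with a margin.

*Proof.* By BRS and Gronwall's lemma, for each $R\in\mathbb N$ there is $\rho_R>0$ such that an error $|d|\le\rho_R$ changes any solution with $\|x_0\|\le R$ by at most $1$ on $[0,\tau]$. Choose $\rho$ with $\rho(R)\le\rho_R$ for all $R\in\mathbb N$.

Suppose that a solution of (4) is unbounded on $[0,T)$. For a large integer $R$, the first time $t_R$ at which $|x|=R$ satisfies $T-t_R<\tau$ and $\|x_{t_R}\|=R$. Then $\|x_t\|\ge R$, and hence $|d(t)|\le\rho_R$, on $[t_R,T)$. So $x$ stays within distance $1$ of a bounded solution of (3) on this interval, a contradiction. ∎

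### C. Conditions on the Kernel

It is convenient to measure time backwards from a possible escape time $T$. If a scalar signal equals $\psi(s)$ at time $T-s$, then its delay term at time $T-u$ is
$$H\psi(u)=\int_0^\tau K(s)\psi(s+u)\,ds .$$
For $\psi\in\mathcal B$, the function $H\psi$ is bounded and continuous, and Fubini's theorem gives
$$\int\varphi(u)^TH\psi(u)\,du=\langle K*\varphi,\psi\rangle,\qquad\varphi\in\mathcal T_\delta. \tag{5}$$
Thus the functions $K*\varphi$ describe what can be learned about the history during the last $\delta$ units of time before $T$.

**Assumption II.6.** For every $a\in(0,\tau)$ there exists $b\in(0,a)$ such that the following holds. If $\delta_k\to0$, $\varphi_k\in\mathcal T_{\delta_k}$ and $\sup_k\|K*\varphi_k\|_{(b)}<\infty$, then $\{K*\varphi_k\}$ is UI on $(a,\infty)$.

**Assumption II.7.** For every $a\in(0,\tau)$ there exist $b\in(0,a)$ and $\delta>0$ such that
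$$\{K*\varphi:\ \varphi\in\mathcal T_\delta,\ \|K*\varphi\|_{(b)}\le1\}$$
is UI on $(a,\infty)$.

Assumption II.7 implies Assumption II.6, and each needs to be checked only for small $a$. Informally, both require the part of $K$ beyond any delay $a$ to be strictly less singular than some part at shorter, but still positive, delays.

### D. Replacing a Discontinuous History

**Proposition II.8.** Let $\phi\in\mathcal B$.

a) Under Assumption II.6, for every continuous $\epsilon:(0,2]\to(0,\infty)$ there is a continuous $\psi\in\mathcal B$ with $|H(\phi-\psi)|\le\epsilon$ on $(0,1]$.

b) Under Assumption II.7, there is a continuous $\psi\in\mathcal B$ with $H\phi=H\psi$ on some interval $(0,\delta')$.

The proof is in Appendix A. It adapts the classical link between weak compactness and the passage from continuous to bounded measurable functions [9]. The support of $\psi$ may come closer to zero than that of $\phi$.

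## III. Forward Completeness and Bounded Reachability Sets

### A. Kernels that Satisfy the Assumptions

**Lemma III.1.** Suppose that for every small $a>0$ there exist $b\in(0,a)$ and a representation
$$K=\sum_{i=1}^pc_i\,\kappa(\cdot-s_i)+\kappa*Q\quad\text{a.e. on }(b,\infty), \tag{6}$$
where $\kappa\in L^1(\mathbb R)$ is supported in some $[-r,r]$, $Q\in L^1_{\rm loc}(\mathbb R,\mathbb R^p)$, the vectors $c_i$ form a basis of $\mathbb R^p$, and the intervals $[s_i-r,s_i+r]$ are disjoint subsets of $(b,a)$. Then Assumption II.7 holds.

*Proof.* Take $\delta>0$ so small that the intervals $[s_i-r,s_i+r+\delta]$ are disjoint subsets of $(b+\delta,a)$. Define operators from $L^1((-r,r+\delta),\mathbb R^p)$ to $L^1(b+\delta,\tau+\delta)$ by
$$S_0v=\sum_ic_i^Tv(\cdot-s_i),\qquad S_1v=Q*v,\qquad S=S_0+S_1 .$$
Since $\|S_0v\|_1=\sum_i\|c_i^Tv\|_1$, the operator $S_0$ is bounded below. Since $S_1$ is compact, $S$ has closed range [10, Theorem IV.5.26]. By the open mapping theorem, there is $C$ such that every element of this range of norm at most $1$ equals $Sv$ for some $v$ with $\|v\|_1\le C$.

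If $\varphi\in\mathcal T_\delta$, then $K*\varphi=S(\kappa*\varphi)$ on $(b+\delta,\tau+\delta)$. If also $\|K*\varphi\|_{(b+\delta)}\le1$, then $K*\varphi=Sv$ there with $\|v\|_1\le C$. On $(a,\tau+\delta)$ this equals $S_1v$, which lies in a fixed compact subset of $L^1$. Assumption II.7 follows with $b+\delta$ in place of $b$. ∎

**Proposition III.2.** For every $K\in\mathcal K_p$ and $\varepsilon\in(0,\tau)$, there is $\tilde K\in\mathcal K_p$ that satisfies Assumption II.7, equals $K$ on $[\varepsilon,\tau]$, and has $\|\tilde K-K\|_1\le\varepsilon$ and $\tilde K\ge K$ componentwise.

*Proof.* We use the following form of Cohen's factorization theorem [11], whose proof is recalled in Appendix B.

(F) For every $P\in L^1(\mathbb R,\mathbb R^p)$ and $r>0$, there exist $Q\in L^1(\mathbb R,\mathbb R^p)$ and a probability density $\kappa$ supported in $[0,r]$ with $P=\kappa*Q$.

Let $b_j=2^{-j}\varepsilon$ and $K^0=K$. Given $K^{j-1}$, choose $p$ disjoint intervals $[s_{ji}-r_j,s_{ji}+r_j]\subset(b_j,b_{j-1})$. By (F), write $K^{j-1}=\kappa_j*Q_j$ with $\kappa_j$ supported in $[0,r_j]$. With $\mathbf e_i$ the standard basis vectors, put
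$$K^j=K^{j-1}+\frac{b_j}{p}\sum_{i=1}^p\mathbf e_i\,\kappa_j(\cdot-s_{ji}).$$
The $j$-th increment has norm $b_j$ and is supported in $(b_j,b_{j-1})$. Hence $\tilde K=\lim K^j$ exists and has the last three properties stated. On $(b_j,\infty)$ it equals $K^j$, which is of the form (6) for every $a\ge b_{j-1}$. Lemma III.1 applies. ∎

For $\alpha>0$, let $I_\alpha(s)=(-s)^{\alpha-1}/\Gamma(\alpha)$ if $s<0$, and $I_\alpha(s)=0$ otherwise. Call $K\in\mathcal K_1$ a *power spline* if
$$K=K_0+\sum_{j\in J}c_jI_{\alpha_j}(\cdot-s_j)\quad\text{on }(0,\infty). \tag{7}$$
Here $K_0\in C^\infty(0,\infty)$, $J\ne\emptyset$, $c_j\ne0$, the pairs $(s_j,\alpha_j)\in(0,\tau]\times(0,\infty)$ are distinct, and for each $b>0$ only finitely many $j$ have $s_j\ge b$. The points $s_j$ are the *knots*. A smaller exponent $\alpha_j$ means a stronger singularity.

**Proposition III.3.** A power spline satisfies Assumption II.7 if $\inf_j\alpha_j$ is not attained, and violates Assumption II.6 if it is attained.

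The proof is in Appendix C.

### B. Kernels that Violate the Assumptions

**Proposition III.4.** Suppose that some linear combination of the components of $K$ is nonzero in $L^1$ and is real analytic, possibly zero, on an interval $(0,\varepsilon)$. Then Assumption II.6 fails.

Nothing is assumed on $[\varepsilon,\tau]$, so there need not be an isolated singularity at which $K*\varphi$ can be made to concentrate. The proof, given in Appendix D, produces concentration by interference. It finds many frequencies at which $K*\varphi$ can have almost the same envelope, and adds these functions along an arithmetic progression.

**Proposition III.5.** The kernels that satisfy Assumption II.6 form a meagre subset of $\mathcal K_p$.

*Proof.* Let $\mathcal O_k$ be the open set of those $K$ for which some $\varphi\in\mathcal T_{1/k}$ satisfies
$$\int_\tau^{\tau+1/k}|K*\varphi|>\tfrac12\|K*\varphi\|_1 .$$
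Every kernel in $\bigcap_k\mathcal O_k$ violates Assumption II.6, so it suffices to prove that $\mathcal O_k$ is dense.

The kernels whose first component is $f1_{[0,\tau]}$, with $f\in C^1$ and $f(0)=0\ne f(\tau)$, are dense. Take a nonzero $\vartheta\in C_c^\infty(0,1)$ of zero mean, $\vartheta_h=h^{-1}\vartheta(\cdot/h)$ and $\varphi=\vartheta_h'\mathbf e_1$. For such a kernel,
$$K*\varphi=(f'1_{[0,\tau]})*\vartheta_h-f(\tau)\vartheta_h(\cdot-\tau).$$
The first term tends to zero in $L^1$ as $h\to0$, so $K\in\mathcal O_k$. ∎

### C. A Planar Counterexample

As in [4], the history of an exponentially decaying variable will act as an input. Here that variable also serves as a clock, and escape is possible only if its delay term follows a prescribed signal very closely.

**Proposition III.6.** If Assumption II.6 fails, then there is a system (3), with $n=2$ and $g\in C^\infty$, that does not have BRS although it is FC with a margin, FC for all regulated initial conditions, locally exponentially stable and GAS.

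*Proof.* *Step 1: a history that cannot be imitated.* Let $a$ be a value for which the assumption fails. For each integer $m\ge2$ there are $\varphi_k^m\in\mathcal T_{1/k}$ such that the functions $F_k^m=K*\varphi_k^m$ satisfy $\sup_k\|F_k^m\|_{(a/m)}<\infty$ and have no subsequence that is UI on $(a,\infty)$. After a change of at most $1/k$ in $L^1$, each $\varphi_k^m$ is bounded.

By Helly's selection theorem, we may also assume that $\int_{a/m}^sF_k^m$ converges for every $s\ge a/m$ as $k\to\infty$. Then $\langle F_k^m,\psi\rangle$ converges for every step function $\psi\in\mathcal B$ supported in $[a/m,\infty)$, and hence for every regulated one.

For each $m$, the functions $\phi\in L^\infty(a,\tau+1)$ for which $\langle F_k^m,\phi\rangle$ converges form a closed subspace. It is proper by the Vitali–Hahn–Saks theorem. Baire's theorem gives $\phi\in\mathcal B$, vanishing on $(-\infty,a]$, that lies in none of these subspaces. Choose a continuous nondecreasing $\sigma:(0,\infty)\to(0,\infty)$ with
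$$\sigma(u)\le u,\qquad \sigma(1/k)\max_{2\le m\le k}\|\varphi_k^m\|_\infty\to0 .$$
Then no regulated $\psi\in\mathcal B$ satisfies
$$\int_0^u|H(\psi-\phi)|=O(\sigma(u))\quad\text{as }u\to0^+. \tag{8}$$
Indeed, (5) and (8) would give $\langle F_k^m,\psi-\phi\rangle\to0$ for every $m$. For large $m$, $\langle F_k^m,\phi\rangle$ would then converge.

*Step 2: the system.* Write $x=(z,y)$ and $w(t)=\int_0^\tau K(s)z(t-s)\,ds$, and define
$$w^*(u)=\int_0^\tau K(s)e^{s+u}ds+H\phi(u).$$
The set $Z=\{(e^u,e^u/u,w^*(u)):0<u\le a\}$ is closed in $\mathbb R^{2+p}$, because its second coordinate tends to infinity as $u\to0$. It is contained in the open set $O$ of points $(z,y,w)$ with
$$z>1,\quad y>0,\quad|\log z-z/y|<\sigma(z/y),\quad|w-w^*(\log z)|<\sigma(z/y).$$
Take a smooth $\beta:\mathbb R^{2+p}\to[0,1]$ equal to $1$ on $Z$ and to $0$ outside $O$. Consider
$$\dot z=-z,\qquad\dot y=-y+\beta(z,y,w)\,y^2/z, \tag{9}$$
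where the last term is zero for $z\le1$. The right-hand side is smooth. The functions
$$z(t)=e^{a-t}+\phi(a-t),\qquad y(t)=\frac{e^{a-t}}{a-t},\qquad-\tau\le t<a,$$
solve (9) on $[0,a)$ from a bounded measurable initial condition, and escape at time $a$. By Proposition II.2a), system (9) does not have BRS.

*Step 3: regulated histories do not escape.* Let $\rho(R)=\sigma(1/(1+R))$. Suppose that a solution of the perturbed system (4), with a regulated initial condition, is unbounded on $[0,T)$, where $T<\infty$. Write $\beta(t)$ for the value of $\beta$ along this solution.

Both $z$ and $y$ keep their signs on $[0,T)$. They are positive, since otherwise $\beta(t)\equiv0$. The quotient $r=z/y$ satisfies $\dot r=-\beta(t)$, so it decreases to zero as $t\to T$. Hence $\beta(t)>0$ at times arbitrarily close to $T$, and at those times $0<\log z<2r$. It follows that $z(t)=e^{T-t}$ on $[0,T)$. With $u=T-t$,
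$$r(t)=\int_t^T\beta\le u,\qquad D(t):=u-r(t)=\int_t^T(1-\beta).$$

For $t$ close to $T$, let $t'=\sup\{s\le t:\beta(s)>0\}$. Then $r(t')=r(t)$, and the definition of $O$ gives, by continuity,
$$D(t)\le D(t')\le\sigma(r(t'))\le\sigma(u).$$
So the times in $(T-u,T)$ at which $\beta=0$ form a set of measure at most $\sigma(u)$. Moreover, $\|x_t\|\ge y\ge1/r$ implies $|d(t)|\le\sigma(r)$. Therefore $|w(t)-w^*(u)|\le2\sigma(u)$ whenever $\beta(t)>0$.

Let $\psi(s)=z(T-s)-e^s$ on $[T,T+\tau]$, and $\psi=0$ elsewhere. Then $\psi\in\mathcal B$ is regulated, and $w(t)-w^*(u)=H(\psi-\phi)(u)$ is bounded. The two estimates just obtained give (8), a contradiction. Thus (9) is FC with a margin and, taking $d=0$, FC for regulated initial conditions.

Finally, (9) reduces to $\dot x=-x$ in the forward invariant region $|z|<1$, which every complete solution enters. This proves local exponential stability and GAS. ∎

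### D. Bounded Reachability Sets

The two main results can now be proved. The first applies to all kernels.

**Theorem III.7.** For $K\in\mathcal K_p$, the following are equivalent.

a) Assumption II.6 holds.

b) Every system (3) that is FC with a margin has BRS.

c) Every system (3) that is GAS and FC with a margin is UGAS.

Moreover,
$$\text{Assumption II.7}\ \Longrightarrow\ K\text{ is conclusive}\ \Longrightarrow\ \text{Assumption II.6}. \tag{10}$$

*Proof.* Proposition II.2b) gives b)⇒c). Proposition III.6 gives c)⇒a) and the second implication in (10).

Assume a), let (3) lack BRS, and let $\rho$ be any function as in Definition II.4. By Proposition II.2a), there is an unbounded solution $x:[-\tau,T)\to\mathbb R^n$, with $T<\infty$, whose initial condition is bounded and measurable. Put $x^c(t)=x(t_+)$. Let $\phi(s)=(x-x^c)(T-s)$ on $[T,T+\tau]$, and $\phi=0$ elsewhere. Define
$$m(u)=\max_{0\le t\le(T-u)_+}|x(t)|,\qquad\epsilon(u)=\rho\big(m(u)+1/u\big).$$
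Apply Proposition II.8a) to each component of $\phi$ to obtain $\psi$, and set
$$\tilde x(t)=x^c(t)+\psi(T-t),\qquad-\tau\le t<T.$$
This function is continuous and coincides with $x$ near $T$. The columns of $d(t)=\mathcal L(x_t)-\mathcal L(\tilde x_t)$ are $H(\phi_i-\psi_i)(T-t)$. For small $u=T-t$,
$$\|\tilde x_t\|\le m(u)+\|\psi\|_\infty\le m(u)+1/u,$$
so $|d(t)|\le\epsilon(u)\le\rho(\|\tilde x_t\|)$. Hence, for $t_1$ close to $T$, the function $\tilde x(t_1+\cdot)$ is an escaping solution of (4) with a continuous initial condition. Since $\rho$ was arbitrary, b) follows.

Under Assumption II.7, use Proposition II.8b) instead. Then $d=0$ near $T$, so $\tilde x(t_1+\cdot)$ solves (3) itself and (3) is not FC. This proves the first implication in (10). ∎

The second result involves no margin.

**Theorem III.8.**

a) The conclusive kernels are dense and meagre in $\mathcal K_p$. For every $\varepsilon\in(0,\tau)$, any kernel becomes conclusive after adding a suitable nonnegative function supported in $[0,\varepsilon]$ with $L^1$ norm at most $\varepsilon$.

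b) If some linear combination of the components of $K$ is nonzero in $L^1$ and real analytic on an interval $(0,\varepsilon)$, then $K$ is not conclusive.

c) A power spline (7) is conclusive if and only if $\inf_j\alpha_j$ is not attained.

For every kernel in b), and every nonconclusive kernel in c), some smooth planar system (3) is GAS, locally exponentially stable and FC for all regulated initial conditions, but has neither BRS nor UGAS.

*Proof.* Combine (10) with Propositions III.2 and III.5 for a), with Proposition III.4 for b), and with Proposition III.3 for c). The last assertion follows from Propositions III.6 and II.2b). ∎

Part c) proves the statements made about the kernels (2).

### E. Discussion

The positive result does not come from smoothing. By Theorem III.8b), a nonzero $C^\infty$ kernel supported away from zero is never conclusive. The mechanism is the freedom to restart the system shortly before it escapes. The recent past then becomes part of the initial condition. If the kernel is rougher at short delays, a continuous change of the recent past reproduces the effect of a discontinuous remote past.

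The proof of the first implication in (10) does not use time invariance. For a time-varying $g$ that satisfies the hypotheses of [1, Proposition III.8], it shows that under Assumption II.7, FC for continuous initial conditions from every initial time implies BRS.

If $g$ may also depend on a discrete delay, then the example of [4] applies whatever the kernel. The restriction to distributed delays is therefore necessary.

## IV. Conclusions

For linear distributed delays, the need for discontinuous initial conditions depends on how the singularities of the kernel are ordered as the delay tends to zero. They are needed for every nonzero kernel that is analytic at short delays, and initial conditions with only jump discontinuities do not then suffice. For a dense set of kernels they are not needed, and the two implications conjectured in [3] hold for all locally Lipschitz systems of the form (3).

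The characterization for arbitrary kernels was proved for FC with a margin. Whether Assumption II.6 alone makes a kernel conclusive is not settled here, although it does so for power splines.

## Appendix: Some Technical Proofs

### A. Proof of Proposition II.8

By scaling, assume $|\phi|\le1/2$. Choose $a\in(0,\tau)$ and $L\ge\tau+2$ such that $\phi$ is supported in $[2a,L]$, and take $b$ from the relevant assumption. Let $\mathcal E_\gamma$ be the set of continuous functions $e$ supported in $[a,L]$ with $|e|\le1$ and $\|e\|_1\le\gamma$. If a family $\mathcal F$ is bounded in $L^1(a,\infty)$ and UI there, then splitting the integral according to whether $|e|>\sqrt\gamma$ gives
$$\sup\{|\langle F,e\rangle|:F\in\mathcal F,\ e\in\mathcal E_\gamma\}\to0\quad\text{as }\gamma\to0. \tag{11}$$
We first prove a).

**Claim 1.** For every $\eta>0$ there is $\gamma\in(0,1]$ such that, for all $e\in\mathcal E_\gamma$ and $\varphi\in\mathcal T_2$,
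$$|\langle K*\varphi,e\rangle|\le\eta\|K*\varphi\|_{(b)}+\eta\int_\gamma^2\epsilon\sum_{i=1}^p|\varphi_i| . \tag{12}$$

*Proof of Claim 1.* Otherwise, for each $k$ there are $e_k\in\mathcal E_{1/k}$ and $\varphi^k\in\mathcal T_2$ such that $\langle K*\varphi^k,e_k\rangle=1$ and the right-hand side of (12), with $\gamma=1/k$, is less than $1$.

Fix $m\in\mathbb N$. The functions $\varphi^k1_{(1/m,2)}$, $k\ge m$, are bounded in $L^1$. By compactness, there is an infinite set of indices $k\ge m$ for which the functions $K*(\varphi^k1_{(1/m,2)})$ are within $1/4$ of each other in $L^1$. Choose $j$ in this set, and then $k=k_m$ in it so large that $|\langle K*\varphi^j,e_k\rangle|\le1/4$. The function
$$F_m=K*\big((\varphi^{k_m}-\varphi^j)1_{(0,1/m)}\big)$$
satisfies $\|F_m\|_{(b)}\le2/\eta+1/4$ and $\langle F_m,e_{k_m}\rangle\ge1/2$. By Assumption II.6, $\{F_m\}$ is UI on $(a,\infty)$. This contradicts (11). ∎

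Let $e\in\mathcal E_\gamma$. By (12), the map
$$\big((K*\varphi)|_{(b,L)},\ \epsilon\varphi|_{(\gamma,2)}\big)\mapsto\langle K*\varphi,e\rangle$$
is a well-defined linear functional of norm at most $\eta$ on a subspace of a sum of $L^1$ spaces. Extend it by the Hahn–Banach theorem, and let $v\in L^\infty(b,L)$ represent the extension on the first summand. Then $|v|\le\eta$, and (5) gives
$$|H(e-v)|\le\eta\,\epsilon\,1_{[\gamma,2)}\quad\text{on }(0,2).$$

Let $A_hf(s)=h^{-1}\int_s^{s+h}f$, and put
$$\tilde e=A_hv+e-A_he .$$
This function is continuous, and $H(e-\tilde e)=A_hH(e-v)$. For small $h$ it is therefore supported in $[b/2,L]$ and satisfies
$$|\tilde e|\le2\eta,\qquad|H(e-\tilde e)|\le2\eta\,\epsilon\quad\text{on }(0,1]. \tag{13}$$

Now take $\eta_j=2^{-j-1}$, $j\ge1$, and corresponding numbers $\gamma_j$, which may be assumed decreasing. Choose $h_j\to0$, with $h_j<a$, so that $\phi_j=A_{h_j}\phi$ satisfies $\|\phi_j-\phi\|_1\le\gamma_j/2$. Then $e_j=\phi_{j+1}-\phi_j$ lies in $\mathcal E_{\gamma_j}$. By (13), the series
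$$\psi=\phi_1+\sum_{j\ge1}\tilde e_j$$
converges uniformly to a continuous element of $\mathcal B$. Since $H\phi_j=A_{h_j}H\phi\to H\phi$ pointwise, $H(\phi-\psi)=\sum_jH(e_j-\tilde e_j)$. Thus (13) proves a).

For b), take $\delta\le1$ from Assumption II.7. By (11), inequality (12) holds without its last term for $\varphi\in\mathcal T_\delta$ and small $\gamma$. The Hahn–Banach step then gives $H(e-v)=0$ on $(0,\delta)$. Taking $h<\delta/2$ gives $H(e-\tilde e)=0$ on $(0,\delta/2)$, and the same series proves b). ∎

### B. Proof of (F)

This is Cohen's argument [11]. Let $\iota$ be the unit point mass at zero, and let $e_j=h_j^{-1}1_{(0,h_j)}$, with $h_j<r$ to be chosen. In the convolution algebra of finite measures, put
$$f_j=\tfrac14\sum_{i=1}^j(\tfrac34)^{i-1}e_i,\qquad\mu_j=(\tfrac34)^j\iota+f_j,$$
so that $\mu_0=\iota$ and
$$\mu_j=(\tfrac34\iota+\tfrac14e_j)*\mu_{j-1}-\tfrac14(e_j*f_{j-1}-f_{j-1}).$$
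The measure $\frac34\iota+\frac14e_j$ has an inverse of norm at most $2$, and the last term tends to zero with $h_j$. Inductively, $\mu_j$ is invertible for small $h_j$, with $\|\mu_j^{-1}\|\le4\|\mu_{j-1}^{-1}\|$.

The functions $Q_j=\mu_j^{-1}*P$ satisfy $Q_j-Q_{j-1}=\mu_j^{-1}*(\mu_{j-1}-\mu_j)*Q_{j-1}$. Hence, for small $h_j$,
$$\|Q_j-Q_{j-1}\|_1\le\|\mu_{j-1}^{-1}\|\,\|e_j*Q_{j-1}-Q_{j-1}\|_1\le2^{-j}.$$
The norm limits $\kappa=\lim\mu_j$ and $Q=\lim Q_j$ are as required. ∎

### C. Proof of Proposition III.3

The locally integrable functions with support bounded above form a commutative convolution algebra, in which $I_\alpha*I_{\alpha'}=I_{\alpha+\alpha'}$. If $f$ is smooth and vanishes on $(t,\infty)$, then for every integer $m>\alpha$,
$$f=I_\alpha*\big((-1)^mI_{m-\alpha}*f^{(m)}\big), \tag{14}$$
and the second factor also vanishes on $(t,\infty)$.

*The infimum is not attained.* Let $a$ be so small that some knot lies in $[a,\infty)$, and let $\bar\alpha=\min\{\alpha_j:s_j\ge a\}$. Let $s_*<a$ be the largest knot that carries an exponent below $\bar\alpha$. Let $\alpha$ be the least exponent at $s_*$, with coefficient $c$. Choose $b\in(0,s_*)$ with no knot in $[b,s_*)$.

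Every other term of the sum in (7) that is nonzero on $(b,\infty)$ has exponent greater than $\alpha$. Also, $K_0$ agrees on $(b,\infty)$ with a function in $C_c^\infty(\mathbb R)$. By (14), there is $Q_0$ in the algebra with
$$K=cI_\alpha(\cdot-s_*)+I_\alpha*Q_0\quad\text{on }(b,\infty).$$

Take $r$ with $[s_*-r,s_*+r]\subset(b,a)$. Let $\kappa=\chi I_\alpha$, where $\chi\in C_c^\infty(-r,r)$ equals $1$ on $[-r/2,r/2]$. By (14), $I_\alpha-\kappa=I_\alpha*q$ for some $q$ vanishing on $(-r/2,\infty)$. The sum $R=q+q*q+\cdots$ is locally finite, and $I_\alpha=\kappa+\kappa*R$. Substitution gives (6), so Lemma III.1 applies.

*The infimum is attained.* Let $\alpha=\alpha_{j_0}$ be minimal, put $a=s_{j_0}/2$, and fix $b\in(0,a)$. Take an integer $m$ larger than every $\alpha_j$ with $s_j>b/2$, and a nonzero $\vartheta\in C_c^\infty(0,1)$. For these $j$, the function $\Psi_j=I_{\alpha_j}*\vartheta^{(m)}$ is smooth, vanishes on $(1,\infty)$, and is $O(|s|^{\alpha_j-1-m})$ at $-\infty$. It is therefore integrable, and it is nonzero by (14).

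Let $\varphi_k(s)=k^{1+\alpha}\vartheta^{(m)}(ks)$, so that $\varphi_k\in\mathcal T_{1/k}$. For $k>2/b$, uniformly on $(b,\tau+1)$,
$$(K*\varphi_k)(s)=\sum_{s_j>b/2}c_jk^{\alpha-\alpha_j}\,k\Psi_j(k(s-s_j))+O(k^{\alpha-m}).$$
Thus $\|K*\varphi_k\|_{(b)}$ is bounded, while the integral of $|K*\varphi_k|$ over $|s-s_{j_0}|<k^{-1/2}$ tends to $|c_{j_0}|\|\Psi_{j_0}\|_1>0$. Since $b$ was arbitrary, Assumption II.6 fails. ∎

### D. Proof of Proposition III.4

By taking $\varphi$ parallel to a fixed vector, we may assume that $K$ is scalar, analytic on $(0,\varepsilon)$, and has $\|K\|_1=1$. Let $\ell>0$ be the largest point of its essential support. Fix $a$ with $0<3a<\min\{\ell,\varepsilon\}$, and any $b\in(0,a)$.

We show that for every small $\delta>0$ there exist $\varphi\in\mathcal T_{2\delta}$ and a set $E\subset(a,\infty)$ of measure at most $\delta(\ell+2\delta)$ such that
$$\int_E|K*\varphi|\ge\tfrac14\|K*\varphi\|_{(b)}>0. \tag{15}$$
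After normalization, this contradicts Assumption II.6. Complex-valued functions are allowed until the last step.

The following lemma uses cutoffs whose order grows with the frequency, as in the study of analytic singularities [12, Section 8.4].

**Lemma A.1.** There is an absolute constant $C_0$ with the following property. For every small $\delta>0$ there are arbitrarily large $N$ for which, with $M=\lfloor\delta N\rfloor$, some $M$-dimensional space $V\subset W^{1,2}(\mathbb R,\mathbb C)$ of functions supported in $[a,\ell+\delta]$ satisfies:

i) $\|G'\|_2\le C_0N\|G\|_2$ for all $G\in V$;

ii) for each $G\in V$ there is $\varphi\in\mathcal T_\delta$ with $\|K*\varphi-G\|_{(b/2)}\le2^{-M}\|G\|_2$.

*Proof.* Let $\delta\le b/4$, and write $\Lambda f(z)=\int f(s)e^{zs}ds$. There are arbitrarily large real $N$ with
$$|e^{-\ell N}\Lambda K(N)|\ge e^{-\delta N/2}\ge e^{-M}. \tag{16}$$
This is classical. If the first inequality failed for all large $N$, then
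$$z\mapsto\int_{\ell-\delta/2}^\ell K(s)e^{z(s-\ell+\delta/2)}ds$$
would be bounded on the positive axis. This function is entire of exponential type and bounded on the closed left half-plane. By the Phragmén–Lindelöf and Liouville theorems it would be constant, hence zero, contrary to the definition of $\ell$.

Fix a large $N$ satisfying (16), and let $h=1/(3N)$. Let $B$ be the convolution of $3M$ copies of $h^{-1}1_{(0,h)}$. It is a probability density supported in $[0,M/N]\subset[0,\delta]$. Put $\chi=B*1_{(a,\infty)}$ and $D=d/ds$. For each polynomial $P$ of degree less than $2M$ that is divisible by $z^M$, define
$$\varphi=P(-D)B,\qquad F=K*\varphi,\qquad G=\chi F .$$
Let $V$ be the space of these functions $G$. By homogeneity, it suffices to consider a monic $P$. Let $\zeta_j$ be its roots, counted with multiplicity, and put $\Pi=\prod_j(N+|\zeta_j|)$.

*Upper bounds.* Applying $-D-\zeta$ to one factor of $B$ gives a measure of total variation at most $6(N+|\zeta|)$. In $F^{(k)}$, with $k\le M$, at least one factor of $B$ remains undifferentiated. Hence
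$$\|F\|_1\le36^M\Pi,\qquad\|F^{(k)}\|_2\le\sqrt{3N}\,36^M(6N)^k\Pi .$$
Similarly, $\|\chi^{(k)}\|_\infty\le(6N)^k$. Leibniz's rule gives
$$\|G^{(M)}\|_2\le\sqrt{3N}\,(432N)^M\Pi. \tag{17}$$

By analyticity, $|K^{(k)}|\le C^{k+1}k!$ on $[b/4,2a]$, with $C$ independent of $\delta$. For $k\le2M$ this is at most $C(2C\delta N)^k$. At least $M$ roots of $P$ vanish, so if $2C\delta\le1$, then
$$|F|\le C\prod_j(2C\delta N+|\zeta_j|)\le C(2C\delta)^M\Pi\quad\text{on }[b/2,2a]. \tag{18}$$

*Lower bound.* On the circle $|z-N|=N/2$, the following hold.

- The mean of $\log|e^{-\ell z}\Lambda K(z)|$ is at least $-M$, by subharmonicity and (16).
- The mean of $\log|z-\zeta|$ equals $\log\max\{N/2,|N-\zeta|\}$, which is at least $\log((N+|\zeta|)/5)$.
- Since $|hz|\le1/2$, we have $|\Lambda B(z)|=|(e^{hz}-1)/(hz)|^{3M}\ge8^{-M}$.

As $\Lambda F=\Lambda K\cdot P\cdot\Lambda B$ and $e\cdot25\cdot8<600$, some point $z$ of the circle satisfies
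$$\Big|\int F(s)e^{z(s-\ell)}ds\Big|\ge600^{-M}\Pi .$$
The part $s\le2a$ contributes at most
$$e^{-aN/2}36^M\Pi\le\big(36e^{-a/(2\delta)}\big)^M\Pi,$$
which is less than $\frac12600^{-M}\Pi$ for small $\delta$. On the remaining part $2a<s\le\ell+M/N$, we have $F=G$ and $|e^{z(s-\ell)}|\le e^{3M/2}$. Thus $\|G\|_1\ge\frac12(600e^{3/2})^{-M}\Pi$. By the Cauchy–Schwarz inequality, for large $N$,
$$\|G\|_2\ge3000^{-M}\Pi. \tag{19}$$

The thresholds on $\delta$ and $N$ do not depend on $P$. By (19), the map $P\mapsto G$ is injective, so $\dim V=M$. Property i) follows from (17), (19) and the interpolation inequality
$$\|G'\|_2\le\|G\|_2^{1-1/M}\|G^{(M)}\|_2^{1/M},$$
because $(3N)^{1/(2M)}\to1$. Finally, $F-G=(1-\chi)F$ vanishes on $[2a,\infty)$, so (18) and (19) give
$$\|F-G\|_{(b/2)}\le2aC(6000C\delta)^M\|G\|_2 .$$
This proves ii) for small $\delta$ and large $N$. ∎

We now prove (15). Fix a small $\delta\le\min\{1,b/4\}$, and put $\lambda=\ell+2\delta$ and $c=\sqrt{\delta/(4C_0)}$.

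*Step 1: many frequencies with envelopes in a fixed compact set.* Take $N$ and $V$ from Lemma A.1, with $M\ge\delta N/2$, and an $L^2$-orthonormal basis $G_1,\dots,G_M$ of $V$. Write $\hat G(\omega)=\int G(s)e^{-\mathrm i\omega s}ds$ and $\Theta=\sum_j|\hat G_j|^2$. Bessel's inequality gives $\Theta\le\lambda$. Plancherel's theorem and i) give
$$\int\Theta=2\pi M,\qquad\int\omega^2\Theta\le2\pi M(C_0N)^2 .$$
So the integral of $\Theta$ over $|\omega|\le2C_0N$ is at least $3\pi M/2\ge2\delta N$. The part where $\Theta<c^2$ contributes at most $\delta N$. Therefore
$$\Omega=\{\omega:|\omega|\le2C_0N,\ \Theta(\omega)\ge c^2\}$$
has measure at least $\delta N/\lambda$.

Let $\vartheta=\delta^{-1}1_{(0,\delta)}$. For $\omega\in\Omega$, define
$$G_\omega=\Theta(\omega)^{-1/2}\sum_j\overline{\hat G_j(\omega)}\,G_j,\qquad U_\omega=\vartheta*(e^{-\mathrm i\omega\cdot}G_\omega).$$
These depend continuously on $\omega$, with $\|G_\omega\|_2=1$ and $\int U_\omega=\sqrt{\Theta(\omega)}\ge c$. Hence $U_\omega$ belongs to
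$$\mathcal U=\{U\in W^{1,2}(\mathbb R,\mathbb C):\operatorname{supp}U\subset[a,\lambda],\ \|U'\|_2\le2/\delta,\ \|U\|_1\ge c\}.$$
This set is independent of $N$, and it is totally bounded in $L^1$ by the Arzelà–Ascoli theorem. Since $e^{\mathrm i\omega\cdot}U_\omega=(e^{\mathrm i\omega\cdot}\vartheta)*G_\omega$, property ii) provides $\varphi_\omega\in\mathcal T_{2\delta}$ with
$$\|K*\varphi_\omega-e^{\mathrm i\omega\cdot}U_\omega\|_{(b)}\le2^{-M}. \tag{20}$$

*Step 2: choices independent of $N$.* The use of a Fejér kernel along a progression follows Rudin's argument that $\Lambda(1)$ sets do not contain arbitrarily long progressions [13]. Choose $m$ so that
$$\Phi(\theta)=\sum_{|j|<m}(1-|j|/m)e^{\mathrm ij\theta},$$
which is nonnegative and has mean $1$, satisfies $\frac1{2\pi}\int_{-\delta}^\delta\Phi\ge0.9$. Put $\eta=c/(20m)$, and cover $\mathcal U$ by finitely many $L^1$ balls of radius $\eta$ with centres in $\mathcal U$.

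For $q>0$, let $E_q=\{s\in(a,\lambda):\operatorname{dist}(qs,2\pi\mathbb Z)\le\delta\}$. If $f$ is bounded, measurable and periodic, then $f(q\,\cdot)$ tends weakly-* to the mean of $f$ as $q\to\infty$. So there is $q_0$ such that, for all $q\ge q_0$, the set $E_q$ has measure at most $\delta\lambda$ and every centre $U$ satisfies
$$\int|U(s)|\Phi(qs)\,ds\le1.1\|U\|_1,\qquad\int_{E_q}|U(s)|\Phi(qs)\,ds\ge0.8\|U\|_1. \tag{21}$$

*Step 3: a progression of frequencies.* For some centre $U$, the set
$$\Omega'=\{\omega\in\Omega:\|U_\omega-U\|_1\le\eta\}$$
has measure at least $c'N$, with $c'>0$ independent of $N$. By averaging, some coset of $q_0\mathbb Z$ contains at least $c'N/q_0$ points of $\Omega'$. They lie among at most $4C_0N/q_0+1$ consecutive points of that coset.

Szemerédi's theorem [14] states that, for given $\gamma>0$ and $k$, every subset of $\{1,\dots,L\}$ with at least $\gamma L$ elements contains a $k$-term arithmetic progression once $L$ is large. Hence, for large $N$, the set $\Omega'$ contains points $\omega_j=\omega_0+jq$, $|j|<m$, with $q\ge q_0$. Take $N$ also so large that $2^{-M}\le\eta$, and put
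$$\varphi=\sum_{|j|<m}(1-|j|/m)\,\varphi_{\omega_j}.$$
The weights add up to $m$, so (20) gives
$$\|K*\varphi-e^{\mathrm i\omega_0\cdot}\,U\,\Phi(q\,\cdot)\|_{(b)}\le2m\eta\le0.1\|U\|_1 .$$
By (21),
$$\|K*\varphi\|_{(b)}\le1.2\|U\|_1,\qquad\int_{E_q}|K*\varphi|\ge0.7\|U\|_1 .$$
Since $K$ is real, either the real or the imaginary part of $\varphi$ satisfies (15) with $E=E_q$. ∎
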